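# LIFT-FREE REDUCTION OF ROBUST POLYNOMIAL SEMI-DEFINITE PROGRAMS TO AFFINE UNCERTAINTY IN A BALL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether polynomial parameter dependence and polynomial semi-definite uncertainty descriptions enlarge the class of feasible sets of robust Semi-Definite Programs (SDPs). They do not. Every robust polynomial SDP with a compact semialgebraic uncertainty set of dimension $k$ has the same feasible set as a robust Linear Matrix Inequality (LMI) that is affine in a parameter from the Euclidean ball of dimension $k+1$. The matrices grow, but no decision variable is added, and strict inequalities are preserved. For $k\ge1$ the number $k+1$ is optimal. Consequently every closed convex semialgebraic set in $\mathbb R^n$ is the solution set of such a robust LMI with $n$ parameters, and every proper semialgebraic cone is a section of a cone of positive maps. For non-strict inequalities and $k=1$, we also determine which planar convex semialgebraic bodies can replace the disc.

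**Keywords:** Robustness, Linear Matrix Inequalities (LMI), polynomial matrices, spectrahedra, positive maps

## 1. INTRODUCTION

Robust analysis and synthesis lead to constraints on a decision vector $y\in\mathbb R^n$ of the form
$$F(\xi,y):=F_0(\xi)+y_1F_1(\xi)+\dots+y_nF_n(\xi)\succeq0\quad\text{for all }\xi\in\mathbf\Delta, \tag{1}$$
where the $F_i$ are real symmetric polynomial matrices. We call the set of these $y$ the *solution set* of (1). With $\succ$ in place of $\succeq$ we obtain the *strict solution set*.

Hol and Scherer (2005) construct asymptotically exact sum-of-squares relaxations of the strict problem. Their uncertainty set is described by a polynomial matrix inequality that satisfies a constraint qualification, and they stress the flexibility of this description. At the other extreme lies the ellipsoidal model of Ben-Tal and Nemirovski (1998),
$$L(x,y):=L_0(y)+x_1L_1(y)+\dots+x_mL_m(y)\succeq0\quad\text{for all }x\in\mathbb B^m. \tag{2}$$
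Here $\mathbb B^m$ is the closed Euclidean unit ball and the $L_i$ are *pencils*, that is, affine functions with real symmetric matrix values. We call such an $L$ *bi-affine*.

Which solution sets of (1) are solution sets of (2), in the same variables $y$?

Without uncertainty, keeping the variables fixed is a severe restriction. The solution set of an LMI, a *spectrahedron*, has only exposed faces (Ramana and Goldman, 1995) and is rigidly convex (Helton and Vinnikov, 2007). Affine dependence on a parameter in a polytope yields nothing more. If auxiliary variables, or *lifts*, are allowed, LMIs describe all convex semialgebraic sets in the plane (Scheiderer, 2018a). They do not do so in all dimensions (Scheiderer, 2018b), and in particular they fail for most cones of positive maps (Fawzi, 2021). The usual devices for handling nonlinear parameter dependence, such as the full block S-procedure (Scherer, 2001), introduce multipliers as additional variables.

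The main result of this paper is that, for compact semialgebraic $\mathbf\Delta$ of dimension $k$, one can pass from (1) to (2)

- with $m=k+1$ parameters, which is optimal for every $k\ge1$, and
- without new variables and without changing either the solution set or the strict solution set.

To our knowledge it was not known that (2) describes all closed convex semialgebraic sets without lifts, even with unrestricted $m$. The result concerns expressive power. We give no bound on the size of $L$ and claim no computational gain.

Section 2 develops two linear transformations of polynomial matrices. Section 3 combines them, first for the ball and then for more general sets. Section 4 shows that the new uncertainty set must satisfy restrictions on both its dimension and its shape. Section 5 applies the results to convex semialgebraic sets and positive maps. Standard facts on semialgebraic sets and their dimension are taken from (Bochnak *et al.*, 1998, Chapter 2).

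## 2. TWO TRANSFORMATIONS OF POLYNOMIAL MATRICES

Throughout, $\mathbf\Delta$ is a nonempty compact semialgebraic set of dimension at most $k$. Let $\mathcal P$ be the space of symmetric polynomial matrices in $\xi$ of a fixed size and of degree at most $d$. All our transformations are linear on $\mathcal P$. They therefore preserve affine dependence on $y$, which we suppress.

The first transformation replaces $\mathbf\Delta$ by a ball of the same dimension. In general $\mathbf\Delta$ has no rational parametrization, even locally. We use instead multivalued algebraic parametrizations all of whose branches are real. We start with a standard consequence of resolution of singularities.

**Lemma 1.** The set $\mathbf\Delta$ is a finite union of sets $\pi(X(\mathbb R))$, where $X$ is a smooth, geometrically irreducible, real projective variety of dimension at most $k$ and $\pi$ is a rational map defined at all real points of $X$.

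**Proof.** By the finiteness theorem (Bochnak *et al.*, 1998, Theorem 2.7.2), $\mathbf\Delta$ is a finite union of sets $\{g_1\ge0,\dots,g_s\ge0\}$. Each is the projection of the compact algebraic set $\{(\xi,z):z_i^2=g_i(\xi)\text{ for all }i\}$, which has the same dimension. It thus suffices to treat a compact irreducible real algebraic set $Y$.

Let $\pi:X\to\overline Y$ be a resolution of its projective closure that is an isomorphism over the smooth locus (Hironaka, 1964). Since $X$ is smooth and has real points, it is geometrically irreducible. The preimage of the hyperplane at infinity is nowhere dense in the manifold $X(\mathbb R)$, so compactness of $Y$ gives $\pi(X(\mathbb R))\subset Y$. This image contains the smooth points of $Y$. The singular points are covered by induction on the dimension. ∎

For curves, the next lemma and the use of the Jacobian go back to Scheiderer (2000, Section 2).

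**Lemma 2.** Let $X$ be a smooth, geometrically irreducible, real projective variety of dimension $r\ge1$, and let $w\in X(\mathbb R)$. There are real forms $s_1,\dots,s_r$ whose common zeros on $X(\mathbb C)$ are all real and transversal, and include $w$.

**Proof.** By Bertini's theorem, general real quadrics $s_1,\dots,s_{r-1}$ through $w$ cut $X$ transversally in a smooth geometrically irreducible curve $C$. Let $\gamma$ be its genus, $J$ its Jacobian, and $E$ a real hyperplane section, of degree $h$. Let $J^0$ be the identity component of the compact $\gamma$-dimensional Lie group $J(\mathbb R)$.

Choose an open arc $I\subset C(\mathbb R)\setminus\{w\}$ with endpoint $w$, and put $\alpha(P)=[P-w]\in J^0$ for $P\in I$. A basis of holomorphic differentials stays linearly independent on $I$. Hence $(P_i)\mapsto\sum\alpha(P_i)$ is a local diffeomorphism on some nonempty open set $O\subset I^\gamma$. Since $J^0$ is compact and connected, the sum of $c$ copies of the image of $O$ equals $J^0$ for some $c\ge3$.

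Choose a multiple $e$ of the order of $J(\mathbb R)/J^0$, so large that $\mu:=eh>c\gamma$ and that forms of degree $e$ cut out the complete linear system $|eE|$. Then
$$\alpha(P_1)+\dots+\alpha(P_{\mu-1})=e[E-hw] \tag{3}$$
has a solution in $I^{\mu-1}$ whose first $c$ blocks of $\gamma$ points lie in $O$.

Suppose $P_i=P_j$ with $i\ne j$. One of the first three blocks contains neither index. Move $P_i$ slightly and restore (3) by a small change of that block. After finitely many such steps all the points are distinct.

By (3), the reduced real divisor $w+P_1+\dots+P_{\mu-1}$ belongs to $|eE|$. It is therefore cut out by a real form $s_r$ of degree $e$. ∎

We now apply a matrix version of Hermite's trace form. See (Kummer and Shamovich, 2020) for the role of trace forms in the study of maps with real fibres.

**Lemma 3.** For each $\eta\in(0,1]$ there is a linear map $F\mapsto H_F$ from $\mathcal P$ to symmetric polynomial matrices in $u\in\mathbb R^k$ such that
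$$F\succeq0\text{ on }\mathbf\Delta\iff H_F\succeq0\text{ on }\mathbb B^k\iff H_F\succeq0\text{ on }\eta\mathbb B^k .$$
The same map satisfies these equivalences with $\succ$ throughout.

**Proof.** Take a pair $(X,\pi)$ from Lemma 1 and put $r=\dim X$. If $r=0$, it contributes the constant block $F(\pi(X))$. Otherwise fix $w\in X(\mathbb R)$, and let $w_1=w,w_2,\dots,w_\mu$ be the zeros from Lemma 2. Choose a real linear form $\ell$ that vanishes at none of them. On the affine variety $X_0=X\setminus\{\ell=0\}$ define
$$\sigma=(s_i/\ell^{\deg s_i})_{i=1}^r:X_0\to\mathbb A^r .$$
The equations $s_i=u_i\ell^{\deg s_i}$ have no solution on $X$ with $\ell=0$. Thus the graph of $\sigma$ is closed in $X\times\mathbb A^r$. So $\sigma$ is proper and affine, hence finite.

By properness and transversality, the complex fibre over a small $u$ consists of exactly $\mu$ points $\varphi_i(u)$. They depend analytically on $u$, satisfy $\varphi_i(0)=w_i$, and are real for real $u$. Moreover $\varphi_1$ is a local diffeomorphism onto a neighbourhood of $w$ in $X(\mathbb R)$. For $f\in\mathbb R[X_0]$, the sum $\sum_if(\varphi_i(u))$ is the field trace of an element integral over $\mathbb R[u]$. It is therefore a polynomial in $u$.

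Write $\pi=a/b$ over $\mathbb R[X_0]$ with $b(w_i)\ne0$ for all $i$. Choose $z\in\mathbb R[X_0]^\mu$ such that $z(w_i)$ is the $i$th unit vector. Then
$$H_w(u):=\sum_{i=1}^\mu\Big(zz^T\otimes b^{2d}F(a/b)\Big)(\varphi_i(u))$$
is polynomial in $u$ and linear in $F$. On a small closed ball around $0$, independent of $F$, the vectors $z(\varphi_i(u))$ form a basis and $b(\varphi_i(u))\ne0$. There $H_w(u)$ is congruent to
$$\operatorname{diag}\big(F(\pi(\varphi_1(u))),\dots,F(\pi(\varphi_\mu(u)))\big), \tag{4}$$
and all the arguments of $F$ lie in $\mathbf\Delta$. Rescale $u$ so that this ball is the unit ball.

As $w$ varies, the images under $\varphi_1$ of the open ball of radius $\eta$ cover the compact set $X(\mathbb R)$. Select a finite subcover for each $X$. Let $H_F$ be the block diagonal matrix of all selected blocks, with dummy variables added when $r<k$. The claims follow from (4). ∎

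The second transformation removes the nonlinear dependence on the parameter. It resembles the symmetric linearization of univariate matrix polynomials (Higham *et al.*, 2006). As in Fletcher's exact penalty function (Fletcher, 1970), explicit multipliers cancel the first order error.

Consider symmetric $p\times p$ polynomial matrices $H$ of degree at most $D$ in $x\in\mathbb R^m$, where $D\ge1$. For $v=(v_0,\dots,v_D)$ with $v_l\in(\mathbb R^m)^{\otimes l}\otimes\mathbb R^p$, put
$$r_j=v_j-x\otimes v_{j-1},\qquad R(x,v)=\sum_{j=1}^D\|r_j\|^2 .$$

**Lemma 4.** There are a pencil $Q_H(x)$ and a scalar $\lambda(H)$, both linear in $H$, with the following properties.

(i) If $R(x,v)=0$, then $v^TQ_H(x)v=v_0^TH(x)v_0$.

(ii) If $H\succeq0$ on $\mathbb B^m$, then $\lambda(H)>0$ unless $H=0$, and
$$|v^TQ_H(x)v-v_0^TH(x)v_0|\le\lambda(H)R(x,v)\quad\text{for all }x\in\mathbb B^m\text{ and all }v.$$

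**Proof.** Write $H(x)=\sum_{l=0}^DC_l(x^{\otimes l}\otimes I_p)$ with $C_l$ linear in $H$. For $1\le j\le l$ define a bilinear form $\beta_{lj}$ by
$$\beta_{lj}(\zeta\otimes v_0,r_j)=v_0^TC_l(\zeta\otimes r_j),\qquad\zeta\in(\mathbb R^m)^{\otimes(l-j)}.$$
Its matrix is a rearrangement of $C_l$, so its norm is at most the Frobenius norm $\|C_l\|_F$. Set
$$v^TQ_H(x)v:=\sum_{l=0}^D\Big(v_0^TC_lv_l-\sum_{j=1}^l\beta_{lj}(v_{l-j},r_j)\Big).$$
This is affine in $x$. Telescoping gives
$$\rho_l:=v_l-x^{\otimes l}\otimes v_0=\sum_{j=1}^lx^{\otimes(l-j)}\otimes r_j ,$$
and substitution yields
$$v^TQ_H(x)v=v_0^TH(x)v_0-\sum_{l=1}^D\sum_{j=1}^l\beta_{lj}(\rho_{l-j},r_j).$$
This proves (i).

For $\|x\|\le1$ we have $\|\rho_l\|\le\sum_j\|r_j\|$. The double sum is thus at most $D\sum_l\|C_l\|_F\,R(x,v)$ in modulus. The functional $\int_{\mathbb B^m}\operatorname{Trace}H$ is positive on the nonzero elements of the closed cone $\{H:H\succeq0\text{ on }\mathbb B^m\}$. By compactness, a fixed positive multiple $\lambda(H)$ of it dominates $D\sum_l\|C_l\|_F$ on this cone. ∎

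Since the penalty weight $\lambda(H)$ is linear in the data, it need not become a decision variable.

## 3. AFFINE REPRESENTATIONS WITHOUT LIFTS

We first treat the ball, which gives the central result.

**Theorem 5.** Let $\mathbf\Delta$ be compact and semialgebraic of dimension at most $k$. Let $\Sigma$ be a semialgebraic subset of the unit sphere of $\mathbb R^m$ of dimension at least $k$. There is a linear map $F\mapsto L$ from $\mathcal P$ to pencils in $x\in\mathbb R^m$ such that
$$F\succeq0\text{ on }\mathbf\Delta\iff L\succeq0\text{ on }\mathbb B^m\iff L\succeq0\text{ on }\Sigma,$$
and likewise with $\succ$ throughout. In particular, (1) has the same solution set and the same strict solution set as some constraint (2) with $m=k+1$.

**Proof.** Some coordinate projection of $\Sigma$ to $\mathbb R^k$ has interior points. Hence there are an affine map $T$ and a number $\eta\in(0,1]$ with
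$$T(\mathbb B^m)\subset\mathbb B^k,\qquad T(\Sigma)\supset\eta\mathbb B^k. \tag{5}$$
Put $H=H_F\circ T$, with $H_F$ from Lemma 3, and let $D\ge1$ bound its degree for all $F\in\mathcal P$. Define a pencil $N$ by
$$\begin{aligned}v^TN(x)v&=\sum_{j=1}^D\big(\|v_j\|^2+\|v_{j-1}\|^2-2v_j^T(x\otimes v_{j-1})\big)\\&=R(x,v)+(1-\|x\|^2)\sum_{j=1}^D\|v_{j-1}\|^2,\end{aligned}$$
and let $L=Q_H+2\lambda(H)N$.

If $F\succeq0$ on $\mathbf\Delta$, then $H\succeq0$ on $\mathbb B^m$. Lemma 4 gives
$$v^TL(x)v\ge v_0^TH(x)v_0+\lambda(H)R(x,v)\ge0\qquad(x\in\mathbb B^m).$$
If $F\succ0$ on $\mathbf\Delta$, then $H\succ0$ on $\mathbb B^m$ and $\lambda(H)>0$. The middle expression then vanishes only if $v_0=0$ and all $r_j=0$, that is, only for $v=0$.

Conversely, for $x\in\Sigma$ choose $v_l=x^{\otimes l}\otimes v_0$. Then $v^TL(x)v=v_0^TH(x)v_0$. Positive (semi-)definiteness of $L$ on $\Sigma$ thus passes to $H_F$ on $\eta\mathbb B^k$, and by Lemma 3 to $F$ on $\mathbf\Delta$. ∎

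**Remark.** Any set between $\Sigma$ and $\mathbb B^m$ can serve as the new uncertainty set. With a scaled torus for $\Sigma$, this gives $k$ complex scalars of modulus at most one, as in $\mu$-analysis.

For non-strict inequalities the ball can be replaced by any spectrahedron.

**Theorem 6.** Let $\mathbf\Delta$ be as in Theorem 5. Let $U\subset\mathbb R^m$ be a bounded subset of a spectrahedron $S$. Suppose that $U$ contains a semialgebraic set $\Sigma$ of extreme points of $S$ with $\dim\Sigma\ge k$. Then there is a linear map $F\mapsto L$ from $\mathcal P$ to pencils such that
$$F\succeq0\text{ on }\mathbf\Delta\iff L\succeq0\text{ on }U .$$

**Proof.** Scale so that $U\subset\mathbb B^m$. Choose $T$ as in (5), and define $H$, of size $p$, and $D$ as before. Write $S=\{x:G(x)\succeq0\}$ with $G(x)=G_0+\sum x_iG_i$ of size $q$.

Let $x$ be an extreme point of $S$, and let $\Pi$ be the orthogonal projection onto $\ker G(x)$. If $\sum\zeta_iG_i\Pi=0$, then $x\pm\epsilon\zeta\in S$ for small $\epsilon$, so $\zeta=0$ (cf. Ramana and Goldman, 1995). Replace $G$ by $I_q\otimes G$ and stack the columns of $\Pi$ into a vector. Each $x\in\Sigma$ then has a vector $\kappa\in\ker G(x)$ for which $M(\kappa):=(G_1\kappa,\dots,G_m\kappa)$ has full column rank.

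Now regard $\kappa$ as a variable and put
$$\theta=\det(M^TM),\qquad Y=\operatorname{adj}(M^TM)M^T,\qquad\chi=-YG_0\kappa .$$
These are homogeneous of degrees $2m$, $2m-1$ and $2m$, and
$$\theta x-\chi=YG(x)\kappa. \tag{6}$$
Let $\nu=2mD$, and let $\mathcal V$ be the span of all tensors $\kappa^{\otimes\nu}$. Define linear maps $V_0,\dots,V_D$ on $\mathcal V$ by $V_l\kappa^{\otimes\nu}=\theta^{D-l}\chi^{\otimes l}$. By (6),
$$V_l\kappa^{\otimes\nu}-x\otimes V_{l-1}\kappa^{\otimes\nu}=-\theta^{D-l}\big(YG(x)\kappa\big)\otimes\chi^{\otimes(l-1)}=W_l\,(G(x)\otimes I)\kappa^{\otimes\nu}$$
with constant matrices $W_l$. The identity between the outer terms extends linearly to $\mathcal V$.

For $\omega\in\mathcal V\otimes\mathbb R^p$ put $V\omega=((V_l\otimes I_p)\omega)_{l=0}^D$. On the bounded set $U$, the matrix $G^2$ is dominated by a fixed multiple of $G$. So there is $c>0$ with
$$R(x,V\omega)\le c\,\omega^T(G(x)\otimes I)\omega\qquad(x\in U). \tag{7}$$
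Define $L$ on $\mathcal V\otimes\mathbb R^p$ by
$$\omega^TL(x)\omega=(V\omega)^TQ_H(x)V\omega+c\lambda(H)\,\omega^T(G(x)\otimes I)\omega .$$
If $F\succeq0$ on $\mathbf\Delta$, then Lemma 4 and (7) give $L\succeq0$ on $U$.

Conversely, let $L\succeq0$ on $U$. Take $x\in\Sigma$, its kernel vector $\kappa$, and $\omega=\kappa^{\otimes\nu}\otimes a$. Both sides of (7) vanish, so
$$0\le\omega^TL(x)\omega=\theta(\kappa)^{2D}a^TH(x)a,\qquad\theta(\kappa)\neq0.$$
Thus $H\succeq0$ on $\Sigma$, and Lemma 3 gives $F\succeq0$ on $\mathbf\Delta$. ∎

## 4. COMPARISON WITH OTHER UNCERTAINTY SETS

In this section we show that neither the dimension nor the shape of the new uncertainty set is arbitrary.

Let $K$ be the solution set of a constraint (1) over a nonempty semialgebraic set $\Gamma$, not necessarily compact, and let $y^\circ\in\operatorname{int}K$. Denote by $\mathcal E$ the convex set of affine functions that are nonnegative on $K$ and equal to $1$ at $y^\circ$. Let $Z_\xi$ be the square root of the pseudo-inverse of $F(\xi,y^\circ)$, and put
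$$A^\xi(y)=Z_\xi F(\xi,y)Z_\xi+\big(I-Z_\xi F(\xi,y^\circ)Z_\xi\big). \tag{8}$$
Let $\mathcal A$ be the closure of $\{A^\xi:\xi\in\Gamma\}$. We say that a pencil $A$ *attains* $f$ if $f(y)\equiv v^TA(y)v$ for some unit vector $v$.

**Lemma 7.** The set $\mathcal A$ is compact and semialgebraic, with $\dim\mathcal A\le\dim\Gamma$. Its members are positive semi-definite on $K$ and equal $I$ at $y^\circ$. Every nonconstant extreme point of $\mathcal E$ is attained by a member of $\mathcal A$.

**Proof.** Assume $y^\circ=0$. For some $\epsilon>0$ we have $F_0\pm\epsilon F_j\succeq0$ on $\Gamma$ for $j=1,\dots,n$. Hence $\ker F_0(\xi)\subset\ker F_j(\xi)$ and $\|Z_\xi F_j(\xi)Z_\xi\|\le1/\epsilon$. So $\mathcal A$ is compact, and $A^\xi(y)\succeq0$ if and only if $F(\xi,y)\succeq0$. Semialgebraic images and closures do not increase dimension.

The attained functions form a compact subset of $\mathcal E$ that defines $K$. By the bipolar theorem, $\mathcal E$ is the convex hull of this subset and the constant $1$. ∎

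**Theorem 8.** For $k\ge1$ let
$$\mathbf\Delta_k=\{\xi\in\mathbb R^{2k}:\xi_{2i-1}^4+\xi_{2i}^4=1,\ i=1,\dots,k\},\qquad f_\xi(y)=1-\sum_{j=1}^{2k}\xi_j^3y_j .$$
The set $K_k=\{y:f_\xi(y)\ge0\text{ for all }\xi\in\mathbf\Delta_k\}$ is not the solution set of any constraint (1) over a semialgebraic set of dimension less than $k$. In particular, it has no representation (2) with $m\le k$.

**Proof.** By Hölder's inequality, $K_k=\{y:\sum_i\|(y_{2i-1},y_{2i})\|_4\le1\}$. Its polar is a product of $k$ strictly convex $\ell_{4/3}$ discs. So, with $y^\circ=0$, each $f_\xi$ is an extreme point of $\mathcal E$.

Suppose $K_k$ has a representation with $\dim\Gamma<k$. By Lemma 7, the semialgebraic set
$$\{(\xi,A)\in\mathbf\Delta_k\times\mathcal A:A\text{ attains }f_\xi\}$$
has dimension at least $k>\dim\mathcal A$. Thus one pencil $A$ attains infinitely many $f_\xi$. After renumbering, these involve infinitely many pairs $(\xi_1,\xi_2)$.

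The function $f_\xi$ vanishes at $(\xi_1,\xi_2,0,\dots,0)\in K_k$, so $A$ is singular there. Hence the irreducible polynomial $1-y_1^4-y_2^4$ divides $\det A(y_1,y_2,0,\dots,0)$. This determinant then vanishes at $(y_1,y_2)=(\mathrm i,0)$. But $I+\mathrm iA_1$ is invertible for every real symmetric $A_1$, a contradiction.

For the last claim, note that the ball in (2) can be replaced by its boundary. ∎

The sets $K_k$ do have lifted LMI descriptions (Ben-Tal and Nemirovski, 2001). The obstruction is therefore specific to representations in the original variables.

We turn to the shape of the uncertainty set. In the plane, the hypothesis of Theorem 6 is also necessary. We use the following theorem of Helton and Vinnikov (2007). If $g\in\mathbb R[x_1,x_2]$ satisfies $g(0)=1$ and has only real zeros on every real line through $0$, then $g=\det(I+x_1G_1+x_2G_2)$ with real symmetric $G_1,G_2$.

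**Theorem 9.** For a compact convex semialgebraic set $U\subset\mathbb R^2$ with nonempty interior, the following are equivalent.

(a) Every solution set of (1), with compact semialgebraic $\mathbf\Delta$ of dimension at most one, equals $\{y:L(x,y)\succeq0\text{ for all }x\in U\}$ for some bi-affine $L$.

(b) The cone $K\subset\mathbb R^5$ of nonnegative binary quartic forms has such a representation.

(c) Some spectrahedron $S\supset U$ has infinitely many extreme points in $U$.

**Proof.** An infinite semialgebraic set has positive dimension, so Theorem 6 gives (c)⇒(a). Taking the unit circle for $\mathbf\Delta$ gives (a)⇒(b). Assume (b), and translate so that $0\in\operatorname{int}U$.

The kernel of a positive semi-definite pencil at an interior point is contained in its kernel at every other point. Applying this in $x$ and in $y$ and removing the common kernel, we may assume $L\succ0$ on $\operatorname{int}U\times\operatorname{int}K$. Consider the open set
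$$\Omega=\{x\in\mathbb C^2:\operatorname{Re}(\tau x)\in\operatorname{int}U\text{ for some }\tau\in\mathbb C\text{ with }\operatorname{Re}\tau=1\}.$$
For such $\tau$ and real $y$ we have $\operatorname{Re}(\tau L(x,y))=L(\operatorname{Re}(\tau x),y)$. A complex symmetric matrix with positive definite real part is invertible. Hence
$$\det L(x,y)\neq0\quad\text{for }x\in\Omega,\ y\in\operatorname{int}K. \tag{9}$$

Apply Lemma 7 to $L$, with $\Gamma$ the set of extreme points of $U$ and $y^\circ=(t_1^2+t_2^2)^2$. For $t\in\mathbb P^1(\mathbb R)$ put $e_t(y)=y(t)/y^\circ(t)$. The set $\mathcal E$ is the convex hull of the $e_t$ and the constant $1$. Each $e_t$ is extreme, because it is exposed by a nonnegative quartic whose only real zero is $t$.

For $t\in\mathbb P^1(\mathbb C)$, let $\mathcal D_t$ be the space of complex quartics vanishing to order at least two at $t$. For real $t$ it is spanned by its nonnegative real elements. So if $A\in\mathcal A$ attains $e_t$ with the vector $v$, then $A(y)v=0$ for all $y\in\mathcal D_t$.

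The existence of a common nonzero kernel vector of the matrices $A(y)$, $y\in\mathcal D_t$, is a Zariski closed condition on $t$. It fails at $t=(1:\mathrm i)$, because then $y^\circ\in\mathcal D_t$ and $A(y^\circ)=I$. Thus each $A\in\mathcal A$ attains only finitely many $e_t$.

Since $\dim\Gamma\le1$, all but finitely many members of $\mathcal A$ have the form $A^x$ with $x\in\Gamma$. Let $\mathcal Z\subset\mathbb C^2\times\mathbb P^1(\mathbb C)$ be the algebraic set of pairs $(x,t)$ for which the matrices $L(x,y)$, $y\in\mathcal D_t$, have a common nonzero kernel vector. If $A^x$ attains $e_t$ with $v$, then $Z_xv$ is such a vector. Indeed, both summands in (8) are positive semi-definite on $K$, and $Z_xv\ne0$ because $e_t$ is nonconstant. Consequently $\mathcal Z$ contains infinitely many pairs $(x^j,t^j)$ with distinct $x^j\in\Gamma$ and distinct $t^j$.

After passing to a subsequence, all $x^j$ lie on an irreducible complex curve $\{g=0\}$. This curve has infinitely many real points, so we may take $g$ real. We have $\deg g\ge2$, since a line contains at most two extreme points of $U$. Let $\mathcal Z_0$ be an irreducible component of the Zariski closure of the pairs that contains infinitely many of them. Its projection to $\{g=0\}$ is closed and infinite, hence surjective.

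We claim that $g$ has no zero in $\Omega$. Otherwise its zeros in $\Omega$ form a set of real dimension two. Now $\mathcal Z_0$ is either all of $\{g=0\}\times\mathbb P^1(\mathbb C)$ or a curve on which $t$ has finite fibres. In the second case, its points with real $t$ form a set of real dimension at most one. In both cases there is $(x,t)\in\mathcal Z_0$ with $x\in\Omega$ and $t$ non-real. Let $y$ be the square of a positive definite real quadratic form vanishing at $t$. Then $y\in\mathcal D_t\cap\operatorname{int}K$, which contradicts (9).

The set $\Omega$ contains $\operatorname{int}U$. It also contains every point $za$ with $a\in\mathbb R^2$ and $z\notin\mathbb R$, because $\tau$ can be chosen with $\operatorname{Re}(\tau z)=0$. The Helton–Vinnikov theorem thus gives $g/g(0)=\det G$ for a pencil $G$ with $G(0)=I$. Since $G$ is nonsingular on the connected set $\operatorname{int}U$, we have $U\subset S:=\{x:G(x)\succeq0\}$.

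If some $x^j$ were not extreme in $S$, then $g$ would vanish on a segment. This is impossible for an irreducible polynomial of degree at least two. Hence (c) holds. ∎

For example, $U=\{x_1^4+x_2^4\le1\}$ violates (c), by the determinant argument in the proof of Theorem 8. Thus the nonnegative binary quartics can be described with affine uncertainty in a disc, but not with affine uncertainty in this smooth, strictly convex set, whatever the matrix size.

## 5. APPLICATION

We can now identify the solution sets of the ellipsoidal model.

**Corollary 10.** A set $K\subset\mathbb R^n$ is the solution set of some constraint (2) if and only if it is closed, convex and semialgebraic. One can always take $m=n$. If $K$ has interior points, one can also arrange that the strict solution set is $\operatorname{int}K$. For $n\ge2$, some $K$ require $m\ge\lfloor n/2\rfloor+1$.

**Proof.** Solution sets are closed and convex, and they are semialgebraic by quantifier elimination.

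Conversely, suppose first that $K$ has interior points, and translate so that $0\in\operatorname{int}K$. The boundary $\mathbf\Delta$ in $\mathbb R^n$ of the polar of $K$ is compact and has dimension at most $n-1$. For $F(\xi,y)=1-\xi^Ty$, the solution set is $K$ and the strict solution set is $\operatorname{int}K$. Apply Theorem 5. For a nonempty $K$ without interior points, work in its affine hull and add the equations of the hull as pairs of scalar blocks. The empty set is trivial.

The lower bound follows from Theorem 8, using $K_k$ or $K_k\times\mathbb R$. ∎

In the plane the count $m=2$ is therefore exact. For $n\ge3$ we do not know the optimal number between $\lfloor n/2\rfloor+1$ and $n$.

Let $\mathcal S^n$ denote the real symmetric $n\times n$ matrices. A linear map $\Phi:\mathcal S^n\to\mathcal S^p$ is *positive* if it preserves positive semi-definiteness. The *separable cone* is the convex cone generated by the matrices $aa^T\otimes bb^T$ with $a\in\mathbb R^n$ and $b\in\mathbb R^p$. A cone is *proper* if it is closed, convex and pointed and has interior points.

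**Corollary 11.** Let $K\subset\mathbb R^n$ be a proper semialgebraic cone. For some $p$, the cone $K$ is linearly isomorphic to a linear section of the cone of positive maps $\mathcal S^n\to\mathcal S^p$, and its dual $K^*$ is a linear image of the separable cone.

**Proof.** Let $\mathbf\Delta$ be the set of unit vectors in $K^*$, and let $F(\xi,y)=\xi^Ty$. The set $\Sigma=\{aa^T:\|a\|=1\}$ has dimension $n-1$ and lies in the Frobenius unit sphere of $\mathcal S^n$. Theorem 5 gives $L(X,y)$, affine in $X\in\mathcal S^n$ and linear in $y$. Multiplying its constant term by $\operatorname{Trace}X$ yields a linear map $\Phi_y$ that agrees with $L(\cdot,y)$ on $\Sigma$. Thus $\Phi_y$ is positive exactly when $y\in K$. Since $K$ is pointed, $y\mapsto\Phi_y$ is injective.

The functionals $y\mapsto b^T\Phi_y(aa^T)b$ with $\|a\|=\|b\|=1$ form a compact set that defines $K$. By the strict part of Theorem 5, they are all positive at an interior point of $K$. The convex cone they generate is therefore closed, and so equals $K^*$. Finally, they depend linearly on $aa^T\otimes bb^T$. ∎

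## 6. REFERENCES

Ben-Tal, A. and A. Nemirovski (1998). Robust convex optimization. *Math. Oper. Res.* **23**, 769–805.

Ben-Tal, A. and A. Nemirovski (2001). *Lectures on Modern Convex Optimization.* SIAM. Philadelphia.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry.* Springer. Berlin.

Fawzi, H. (2021). The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.* **386**, 1319–1335.

Fletcher, R. (1970). A class of methods for nonlinear programming with termination and convergence properties. In: *Integer and Nonlinear Programming.* North-Holland. Amsterdam.

Helton, J.W. and V. Vinnikov (2007). Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.* **60**, 654–674.

Higham, N.J., D.S. Mackey, N. Mackey and F. Tisseur (2006). Symmetric linearizations for matrix polynomials. *SIAM J. Matrix Anal. Appl.* **29**, 143–159.

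Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* **79**, 109–326.

Hol, C.W.J. and C.W. Scherer (2005). Sum of squares relaxations for robust polynomial semi-definite programs. In: *Proc. 16th IFAC World Congress.* Prague.

Kummer, M. and E. Shamovich (2020). Real fibered morphisms and Ulrich sheaves. *J. Algebraic Geom.* **29**, 167–198.

Ramana, M. and A.J. Goldman (1995). Some geometric results in semidefinite programming. *J. Global Optim.* **7**, 33–50.

Scheiderer, C. (2000). Sums of squares of regular functions on real algebraic varieties. *Trans. Amer. Math. Soc.* **352**, 1039–1069.

Scheiderer, C. (2018a). Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* **2**, 1–25.

Scheiderer, C. (2018b). Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2**, 26–44.

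Scherer, C.W. (2001). LPV control and full block multipliers. *Automatica* **37**, 361–375.
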